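# Generalization in Kernel Regression Without Symmetry or Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression in high dimensions is expected to follow a simple pattern. With $n\approx d^\beta$ samples it learns polynomials of degree $\lfloor\beta\rfloor$ and nothing more, it fits noise harmlessly unless $\beta$ is an integer, and its risk obeys a formula from statistical physics. For general $\beta$, existing proofs need explicit eigenfunctions or independent coordinates. We replace these requirements with a Poincaré inequality for the inputs, which covers log-concave distributions and Lipschitz images of Gaussians. We first prove the risk formula for an arbitrary bounded kernel, whenever the inputs are sufficiently concentrated relative to the explicit and self-induced regularization. For common kernels, including the Gaussian, Laplace and neural tangent kernels, we then obtain the optimal polynomial barrier, benign overfitting, and the exact risk of interpolation. For log-concave inputs we prove universality: at every polynomial sample size, the variance and the bias of a typical target depend on the input distribution only through its covariance.

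## 1 Introduction

Kernel regression is the standard test case for understanding why over-parameterized models generalize while fitting noise, partly because it describes wide networks through the Neural Tangent Kernel (NTK; Jacot et al., 2018). For inputs that are uniform on a sphere, the answer is known in detail. The risk descends a staircase indexed by polynomial degree, and the variance peaks at each step (Ghorbani et al., 2021; Xiao et al., 2022).

Much less is known for other inputs. Barzilai and Shamir (2023) pointed out that the usual assumptions on the features fail for actual kernels. They proved upper bounds under weaker assumptions, using the self-regularization supplied by the tail of the spectrum. However, their conditions still concern the eigenfunctions of the kernel, which can rarely be computed without symmetry.

In this paper the assumption is placed on the inputs instead. Our main results are the following:

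1. **The spectrum without eigenfunctions (Thms. 1 and 2).** Under a Poincaré inequality with effective dimension $D$, the unit ball of the kernel's function space lies within $O(D^{-(\ell+1)/2})$ of the polynomials of degree $\ell$. For log-concave inputs, the covariance determines the eigenvalues up to a vanishing $\ell_1$ error.

2. **The exact risk from concentration of measure (Thm. 3).** We prove the statistical physics formula for the bias and variance, with a non-asymptotic relative error. The kernel need not be smooth or rotation invariant, and the ridge may be zero.

3. **The polynomial staircase and benign overfitting (Thm. 4).** With $n=D^\beta$ samples, common kernels cannot pass degree $\lfloor\beta\rfloor$, whatever the covariance. When $D$ is comparable to $d$, the variance between the steps vanishes at the rate known for the sphere.

4. **Universal learning curves (Thm. 5).** High-dimensional log-concave distributions with the same covariance have the same limiting learning curve for typical targets, peaks included.

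Sec. 2 gives the setting and earlier work. Secs. 3 and 4 treat the spectrum and the risk, Sec. 5 combines them, and Sec. 6 concerns neural networks. The proofs are in the appendices.

## 2 Preliminaries and Discussion of Past Works

### 2.1 Problem Set-Up

Let $\mu$ be the input distribution, and let $K$ be a measurable positive semidefinite kernel with $K(x,x)\le1$. Its reproducing kernel Hilbert space $\mathcal H$ is assumed separable, and $\phi(x)=K(x,\cdot)$ is its feature map. The integral operator $T$ of $K$ on $L^2(\mu)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. For functions, $\|\cdot\|$ and $\|\cdot\|_p$ denote the $L^2(\mu)$ and $L^p(\mu)$ norms.

We observe $n\geq2$ i.i.d. samples $y_i=f^*(x_i)+\epsilon_i$. Here $f^*\in L^2(\mu)$, and the noise is independent of the inputs, with mean zero and variance $\sigma_\epsilon^2$. With kernel matrix $\mathbf K$ and ridge $\gamma\ge0$, the predictor and its excess risk are

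$$\hat f=K(\cdot,X)(\mathbf K+\gamma I)^{-1}y,\qquad \mathbb E_\epsilon\|\hat f-f^*\|^2=B+V .$$

The bias is $B=\|\mathbb E_\epsilon\hat f-f^*\|^2$, and $V$ is the variance. Our $\gamma$ is $n\gamma_n$ in the notation of Barzilai and Shamir, and $\gamma=0$ gives the min-norm interpolator.

Define $\kappa>0$, $M$, $\Gamma$ and $\mathcal E$ by

$$\kappa=\gamma+\sum_i\frac{\kappa\lambda_i}{\kappa+n\lambda_i},\quad M=\kappa(\kappa+nT)^{-1},\quad \Gamma=\sum_i\frac{n\lambda_i^2}{(\kappa+n\lambda_i)^2},\quad \mathcal E=\frac1{1-\Gamma}. \tag{1}$$

Thus $(I-M)f^*$ is ridge regression with infinite data and penalty $\kappa/n$. Heuristic and Gaussian-feature calculations (Sollich, 2001; Canatar et al., 2021; Simon et al., 2023) predict that $B$ and $V$ are close to

$$B_*=\mathcal E\,\|Mf^*\|^2,\qquad V_*=\sigma_\epsilon^2(\mathcal E-1). \tag{2}$$

### 2.2 Issues With Past Works

- **Assumptions on the Eigenfunctions.** Cheng and Montanari (2024) prove (2) when the whitened features are independent or satisfy convex concentration. Mei et al. (2022) and Misiakiewicz and Saeed (2024) allow actual kernels, under hypercontractivity or concentration conditions on the eigenfunctions that they verify on symmetric domains. The high-dimensional theorem of Barzilai and Shamir is also stated on the sphere. A bounded change of measure does not extend it far, since density ratios in high dimensions are typically exponentially large.

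- **Special Distributions or Scalings.** Liang et al. (2020) bound the risk, and Dubova et al. (2023) find the spectrum of kernel matrices, for i.i.d. coordinates. Pandit et al. (2024) treat $n\asymp d^2$ under moment matching with a Gaussian. Recent work covers product kernels (Zhou et al., 2026) and power-law Gaussian data (Wortsman and Loureiro, 2025; Rizzi et al., 2026). General concentrated inputs have been studied with $n$ proportional to the dimension (El Karoui, 2010; Seddik et al., 2020; Schröder et al., 2024), where common kernels act linearly.

- **The Degree of the Barrier.** For linear images of independent coordinates and $n=D^\beta$, Donhauser et al. (2021) show that rotation invariant kernels cannot pass degree $2\lfloor2\beta\rfloor$. Kaushik et al. (2025) reach $\lfloor4\beta/3\rfloor$ for Gaussian inputs and dot-product kernels. The value on the sphere is $\lfloor\beta\rfloor$.

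We borrow several ideas. Leave-one-out arguments with concentrated quadratic forms are standard in random matrix theory (Bai and Zhou, 2008; Louart and Couillet, 2018), as is the fluctuation averaging that we use for cross terms. Iterating a Poincaré inequality is a known route to higher-order concentration (Götze and Sambale, 2019), and its use to bound third cumulants appears in Eldan (2013). The eigenvalues in Thm. 2 are those of the Hermite eigenstructure ansatz of Karkada et al. (2025).

### 2.3 Additional Notations and Definitions

We write $|\cdot|$ for the Euclidean norm of a vector or tensor.

**Definition 1.** A distribution on $\mathbb R^d$ with $\mathbb Ex=0$ and $\mathbb E|x|^2=1$ has *Poincaré dimension* $D$ if every smooth $g\in L^2(\mu)$ satisfies
$$\operatorname{Var}g\le D^{-1}\,\mathbb E|\nabla g|^2 .$$

One always has $D\le d$. With this normalization:

- A Gaussian with covariance $\Sigma$ has $D=1/\|\Sigma\|$, the usual effective dimension.
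- Every log-concave distribution with covariance $\Sigma$ has $D\ge c/(\|\Sigma\|\log d)$. Indeed, isotropic log-concave distributions have Poincaré constant $O(\log d)$ (Klartag, 2023).
- The output of a $\Lambda$-Lipschitz generator applied to $N(0,I_m/m)$ has $D\ge m/\Lambda^2$.

**Definition 2.** A kernel is *standard* if, for some $\alpha\in(0,1]$, it has one of the following forms.

- *Radial:* $K(x,x')=\int e^{-t|x-x'|^2}\nu(dt)$, for a probability measure $\nu$ on $(0,\infty)$ with $\int t^\alpha d\nu<\infty$.
- *Dot-product:* $K(x,x')=\sum_{q\ge0}h_q\langle\pi x,\pi x'\rangle^q$, with all $h_q>0$, $\sum h_q\le1$ and $\sum q^\alpha h_q<\infty$. Here $\pi x=x/\max(|x|,R_0)$ for a fixed positive $R_0\ne1$.

If $R_0>1$, we call the dot-product kernel *plain*. It is then a function of $\langle x,x'\rangle$, except on exponentially rare inputs that are clipped to keep $K$ bounded. If $R_0<1$, typical inputs are normalized to unit length. The Gaussian and Laplace kernels are standard, as is the deep ReLU NTK on normalized inputs (Appendix F).

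On unit vectors, a standard kernel equals $\sum_qa_q\langle x,x'\rangle^q$ with all $a_q>0$.

Let $P_\ell$ be the orthogonal projection in $L^2(\mu)$ onto polynomials of degree at most $\ell$. For plain kernels set $P_\ell^+=P_\ell$. For other standard kernels, $P_\ell^+$ projects onto polynomials of degree at most $\ell$ in the $d+1$ variables $(x,|x|^2)$. The two projections agree when $|x|$ is constant.

Outside Thm. 3, the constants $c,C$ may depend on the kernel's defining data and on fixed degrees and exponents. They do not depend on $n$, $d$ or $\mu$.

## 3 Eigenvalues of Kernel Operators and Matrices

The first result recovers the coarse structure that spherical harmonics provide on the sphere.

**Theorem 1.** *Let $K$ be standard, fix $\ell\geq0$ and $k\geq1$, and let $\mu$ have sufficiently large Poincaré dimension $D$.*

*(a) Every $g\in\mathcal H$ satisfies $\|g-P_\ell^+g\|^2\le CD^{-\ell-1}\|g\|_{\mathcal H}^2$.*

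*(b) If $n\le D^k$, then $\sum_{i>2n}\lambda_i\ge c$, and $\mathbf K\succeq cI$ with probability at least $1-C/D$.*

*(c) For the Laplace kernel and the NTK, $\sum_{i>2n}\lambda_i\ge c/\sqrt{\log n}$ whenever $n\le e^{c\sqrt D}$.*

Parts (b) and (c) say that self-regularization is present for every such distribution. To identify the eigenvalues themselves, we need a Poincaré inequality after whitening.

**Assumption 1.** Along a sequence of distributions, $x=\Sigma^{1/2}z$ with $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\to0$. The vector $z$ is centered, has identity covariance, and has Poincaré constant $C_P=\|\Sigma\|^{-o(1)}$.

This holds for all centered log-concave distributions with $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le d^{-c}$. Let $v_1,\dots,v_d$ be the eigenvalues of $\Sigma$, and put

$$\bar\lambda_I=a_{|I|}\,|I|!\prod_{i\in I}v_i,\qquad I\subseteq[d]. \tag{3}$$

**Theorem 2.** *Let $K$ be standard and suppose Assumption 1 holds. List the numbers (3) in decreasing order as $\bar\lambda_1,\bar\lambda_2,\dots$, padded with zeros. Then $\sum_i|\lambda_i-\bar\lambda_i|\to0$.*

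A few eigenvalues may still depend on finer features of $\mu$. They carry a vanishing share of the trace, so they do not affect the limits of $\kappa$ and $\mathcal E$.

## 4 Excess Risk of Kernel Regression

In this section $K$ and $\mu$ are arbitrary, as in Sec. 2.1. Two quantities control the error. The first is the *total regularization*

$$\tau=\min\Big\{1,\ \gamma+\sum_{i>2n}\lambda_i\Big\}.$$

The second is a version of Gromov's observable diameter. Fix a sufficiently large absolute constant $A_0$. We call $\omega\ge n^{-1/2}$ a *concentration width* if

$$\mathbb P\big(|F(x)-\mathbb EF|>\omega\big)\le n^{-A_0}\quad\text{whenever}\quad|F(x)-F(x')|\le\|\phi(x)-\phi(x')\|_{\mathcal H}\ \text{ for all }x,x'.$$

**Theorem 3.** *There is an absolute constant $C$ for which the following holds. Suppose that $\tau>0$ and*
$$\eta:=\omega\,(C\log n/\tau)^C\le1 .$$
*For each $f^*\in L^2(\mu)$ there is an event $\Omega$, determined by the inputs and of probability at least $1-1/n$, with the following properties. Here $\mathbb E_\Omega[\,\cdot\,]=\mathbb E[\,\cdot\,1_\Omega]$.*

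*(a) $\mathbb E_\Omega\|\hat f-(I-M)f^*\|^2\le(\mathcal E-1+\eta)\,(\|Mf^*\|^2+\sigma_\epsilon^2)$.*

*(b) $|\mathbb E_\Omega V-V_*|\le\eta\,(V_*+\sigma_\epsilon^2n^{-10})$ and $\mathbb E_\Omega|V-V_*|\le\eta\,\sigma_\epsilon^2$.*

*(c) If $\|f^*\|_4\le n\|f^*\|$, then $|\mathbb E_\Omega B-B_*|\le\eta B_*$ and $\mathbb E_\Omega|B-B_*|\le\eta\|f^*\|_4^2$.*

The assumption concerns $\phi$ itself, with no whitening. It is therefore inherited from the inputs whenever the kernel is Hölder continuous. For a standard kernel and Poincaré dimension $D$, one may take $\omega=n^{-1/2}+C(\log n/\sqrt D)^{c}$ (Lemma 1). Together with Thm. 1, this gives the following.

**Corollary 1.** *Let $K$ be standard and let $n,D\to\infty$ with $n\le D^k$. Then $\eta\to0$, uniformly in $\gamma\ge0$. For the Laplace kernel and the NTK, the same holds up to $n=\exp(D^c)$.*

The reason is easiest to see when $\gamma=0$. The coefficient of a sample in $\hat f$ is its leave-one-out residual, divided by the squared distance from its feature vector to the span of the others. Distance to a subspace is 1-Lipschitz, however large the subspace is. All the denominators are therefore nearly equal, even when $n\gg D$, and their common value turns out to be $\kappa$.

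The theorem is uninformative for interpolation in fixed dimension, where Barzilai and Shamir give numerical evidence against (2). It also does not cover well-separated clusters, or data dominated by a few principal directions.

## 5 Applications

### 5.1 Benign Overfitting and the Polynomial Staircase

For $p=\sum_{q\le\ell}\langle A_q,x^{\otimes q}\rangle$, write $|p|_{\rm coef}^2=\sum_q|A_q|^2$. We call a sequence of distributions *non-degenerate* if each polynomial of degree at most $\ell$ has an a.e. equal representation of this form with $|p|^2_{\rm coef}=O(d^\ell)\|p\|^2$.

Some such condition is needed to learn every polynomial, since the kernel cannot see a coordinate of tiny variance. In the regime of Thm. 4(b), it holds whenever $x$ contains an independent, well-conditioned component with i.i.d. continuous coordinates (Lemma 5). Examples are well-conditioned linear models and generator outputs with additive Gaussian noise.

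**Theorem 4.** *Let $K$ be standard, fix $\ell$, and let $D\to\infty$.*

*(a) If $n\le D^{\ell+1}$, then with probability at least $1-C/D$, every $g\in\operatorname{span}\{K(x_i,\cdot)\}_{i\le n}$ satisfies*
$$\|g-P_\ell^+g\|^2\le\frac{Cn}{D^{\ell+1}}\cdot\frac1n\sum_ig(x_i)^2 .$$

*(b) Let $d^\ell\ll n\ll D^{\ell+1}$ and $0\le\gamma\le1$. For every sequence of targets in $L^2(\mu)$,*
$$V=\sigma_\epsilon^2\,O_{\mathbb P}\Big(\frac{d^\ell}n+\frac n{D^{\ell+1}}\Big),\qquad\|\hat f-(I-M)f^*\|^2=o_{\mathbb P}(1)\,(\|f^*\|^2+\sigma_\epsilon^2).$$

*(c) In the setting of (b), let $\mu$ be non-degenerate, and suppose that $K$ is plain or $|x|\equiv1$. Then*
$$\|\hat f-P_\ell f^*\|^2=o_{\mathbb P}(1)\,(\|f^*\|^2+\sigma_\epsilon^2).$$
*For radial kernels and non-degenerate $\mu$, the same holds whenever $P_\ell^+f^*=P_\ell f^*$.*

Part (a) is the barrier at degree $\lfloor\beta\rfloor$ for $n=D^\beta$, and part (c) shows that this degree is optimal. The barrier applies to any kernel method whose fitted values have bounded mean square, whatever its loss or stopping rule. Part (b) extends the variance rate of Barzilai and Shamir (2023, Thm. 3) from the sphere to every distribution with $D\asymp d$.

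If $D$ is much smaller than $d$, the window in (b) may be empty. Overfitting is nevertheless harmless at most sample sizes. Differentiating (1) at fixed $\gamma$ gives $\mathcal E-1=-\partial\log\kappa/\partial\log n$. By Thm. 1(b) and Lemma 4,
$$\int_1^{D^k}(\mathcal E-1)\,\frac{dn}n\le C .$$
So the values of $\log n$ with $V_*>\delta\sigma_\epsilon^2$ have total length $O(1/\delta)$, within a range of length $k\log D$.

The Poincaré inequality cannot be replaced by the more familiar sub-Gaussian assumption.

**Proposition 1.** *Fix $\ell\ge1$ and a standard dot-product kernel. For $d$ divisible by $2\ell$, there are a distribution on the unit sphere and a unit-norm target with the following properties. The vector $\sqrt d\,x$ is isotropic and $O(1)$-sub-Gaussian, and $P_{2\ell-1}f^*=0$. Yet $B\to0$ in probability for $n=\lceil d^{\ell+1/2}\rceil$ and $0\le\gamma\le1$.*

### 5.2 Universal Learning Curves

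Let $\bar\kappa,\bar\Gamma,\bar{\mathcal E}$ be defined by (1) using the eigenvalues (3). They depend on the distribution only through $\Sigma$.

**Theorem 5.** *Let $K$ be standard and suppose Assumption 1 holds. Let $n\to\infty$ with $n\le\|\Sigma\|^{-k}$, and let $\gamma\ge0$ be arbitrary. Then*
$$V=\sigma_\epsilon^2\big(\bar{\mathcal E}-1+o_{\mathbb P}(1)\big).$$
*Moreover, let $f^*=\sum_{q=1}^Jc_q\langle W_q,x^{\otimes q}\rangle$, where $J$ and the $c_q$ are fixed and the tensors $W_q$ have independent $N(0,1)$ entries. Then*
$$B=\bar{\mathcal E}\sum_{q=1}^Jc_q^2\sum_{|I|=q}\frac{\bar\lambda_I}{a_q}\Big(\frac{\bar\kappa}{\bar\kappa+n\bar\lambda_I}\Big)^2+o_{\mathbb P}(1).$$

For example, take any log-concave distribution with $\Sigma=I/d$, and fix $\gamma$. If $d^\ell\ll n\ll d^{\ell+1}$, the risk tends to $\sum_{q>\ell}c_q^2$, with no logarithmic loss in the window. If instead $\ell\geq1$ and $n\,\ell!/d^\ell\to\theta\in(0,\infty)$, then in the limit

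$$\bar\kappa=\gamma+\sum_{q>\ell}a_q+\frac{a_\ell\bar\kappa}{\bar\kappa+\theta a_\ell},\qquad\bar\Gamma=\frac{\theta a_\ell^2}{(\bar\kappa+\theta a_\ell)^2}.$$

This is the multiple descent curve of the sphere (Xiao et al., 2022). It therefore holds for the uniform distribution on every convex body in isotropic position.

## 6 Implications for Neural Networks

An infinitely wide network in the kernel regime, trained to convergence from a zero initial function, computes the NTK interpolator (Jacot et al., 2018). Thms. 4 and 5 thus describe deep fully-connected ReLU networks on normalized inputs whose coordinates may be dependent.

Thm. 3 requires neither infinite width nor a particular architecture. Let $\varphi(x)$ be the last hidden layer or the parameter gradient of any network chosen independently of the training set. Suppose that $|\varphi|\le1$ and that $\varphi$ is $\Lambda$-Lipschitz. For inputs of Poincaré dimension $D$, inequality (7) below gives $\omega=n^{-1/2}+C\Lambda\log n/\sqrt D$. Regression on these features then obeys (2) as $n\to\infty$, provided that $\tau\ge c$ and $\Lambda\log^Cn\ll\sqrt D$. The sample size may far exceed the input dimension.

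## A More Notations

Let $\Phi:\mathcal H\to L^2(\mu)$ be the inclusion. Then $T=\Phi\Phi^*$, and $\mathbf C=\Phi^*\Phi=\mathbb E[\phi\otimes\phi]$ has the same nonzero eigenvalues.

For a ridge $\gamma'\in(0,2]$ and $S\subseteq[n]$, let $\hat f_S$ be the predictor trained on $S$, and put

$$G_S=\gamma'\Big(\gamma'+\sum_{i\in S}\phi(x_i)\otimes\phi(x_i)\Big)^{-1},\quad K_S(x,x')=\langle\phi(x),G_S\phi(x')\rangle,\quad s_S(x)=\gamma'+K_S(x,x).$$

The integral operator of $K_S$ is $T_S=\Phi G_S\Phi^*$. The subscript $-i$ stands for $[n]\setminus\{i\}$. We write $s_i=s_{-i}(x_i)$ and $\rho_i=y_i-\hat f_{-i}(x_i)$.

Block inversion gives, for $i\notin S$,

$$\hat f_{S\cup i}-\hat f_S=\frac{y_i-\hat f_S(x_i)}{s_S(x_i)}K_S(x_i,\cdot),\qquad K_S-K_{S\cup i}=\frac{K_S(\cdot,x_i)K_S(x_i,\cdot)}{s_S(x_i)}, \tag{4}$$

and also

$$\hat f_{[n]}=\sum_i\alpha_iK(x_i,\cdot),\qquad\alpha_i=\rho_i/s_i,\qquad[(\mathbf K+\gamma')^{-1}]_{ii}=1/s_i. \tag{5}$$

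Since $0\preceq G_S\preceq I$,

$$\|K_S(x,\cdot)\|^2\le\|T_S\|K_S(x,x),\qquad\|K_S(x,\cdot)\|_{\mathcal H}\le1,\qquad\|T_Sg\|_{\mathcal H}\le\|T_S\|^{1/2}\|g\|. \tag{6}$$

## B Concentration Bounds

Poincaré dimension $D$ implies, with absolute constants (Gromov and Milman, 1983),

$$\mathbb P(|g-\mathbb Eg|>t)\le Ce^{-ct\sqrt D}\quad\text{for every 1-Lipschitz }g. \tag{7}$$

**Lemma 1.** *Let $x,x'$ be independent with Poincaré dimension $D\geq1$. Put $r=|x|^2-1$ and $u=\langle x,x'\rangle$. For each fixed $p$, the $L^p$ norms of $r$, $u$ and $\cos\angle(x,x')$ are $O(D^{-1/2})$. If $K$ is standard and $\log n\le\sqrt D$, then $n^{-1/2}+C(\log n/\sqrt D)^{\alpha/2}$ is a concentration width.*

*Proof.* We have $0\le1-(\mathbb E|x|)^2\le1/D$. Apply (7) to $|x|$, and to $u$ conditionally on $x'$. Outside an event of probability $Ce^{-c\sqrt D}$, the cosine is at most $2|u|$ in absolute value. This proves the moment bounds.

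Next, $\|\phi(x)-\phi(x')\|_{\mathcal H}\le C|x-x'|^{\alpha/2}$. For radial kernels this follows from $1-e^{-t}\le t^\alpha$ and the boundedness of $\phi$. For dot-product kernels it follows from $|v^{\otimes q}-w^{\otimes q}|\le\min(2,q|v-w|)$ on the unit ball.

Let $F$ be 1-Lipschitz in $\phi$, with median $m$. Apply (7) to the distances from $\{F\le m\}$ and $\{F\ge m\}$. With probability $1-n^{-A_0}$, both distances are at most $C\log n/\sqrt D$, and then $|F-m|\le C(\log n/\sqrt D)^{\alpha/2}$. Since $F$ has oscillation at most 2, its mean obeys the same bound up to $2n^{-A_0}$. ∎

**Lemma 2.** *Let $\mu$ have Poincaré dimension $D\geq1$.*

*(i) If a polynomial $g$ satisfies $\mathbb E\nabla^jg=0$ for all $j<m$, then $\|g\|_4\le(5/D)^{m/2}\|\nabla^mg\|_4$. This part holds for any distribution, with its Poincaré constant in place of $1/D$.*

*(ii) For $g=\langle A,x^{\otimes q}\rangle$ and $m\geq0$, there is a polynomial $p$ of degree less than $m$ (zero if $m=0$) with $|p|_{\rm coef}\le C|A|$ and $\|g-p\|_4\le CD^{-m/2}|A|$.*

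*Proof.* Let $F$ be a centered tensor-valued polynomial. The Poincaré inequality, applied to its entries and to $|F|^2$, gives

$$\|F\|_4^4=(\mathbb E|F|^2)^2+\operatorname{Var}|F|^2\le D^{-2}\|\nabla F\|_4^4+4D^{-1}\|F\|_4^2\|\nabla F\|_4^2 .$$

Hence $\|F\|_4^2\le(5/D)\|\nabla F\|_4^2$. Iterating proves (i).

For (ii), choose the coefficients of $p$ from degree $m-1$ downwards, so that $\mathbb E\nabla^j(g-p)=0$ for all $j<m$. Each coefficient has norm at most $C|A|$, since the moments of $|x|$ are bounded. Also $\|\nabla^mg\|_4\le C|A|$, so (i) applies. ∎

**Lemma 3.** *For any $K$ and $\mu$ as in Sec. 2.1 and any fixed $S$ with $|S|\ge n/2$, with probability $1-n^{-A_0}$ we have $\|T_S\|\le C\log n/n$ for all $\gamma'\in(0,2]$.*

*Proof.* We use the following inequality of Hsu et al. (2012). Let $Y_i$ be independent centered symmetric matrices with $Y_i\preceq bI$, $\|\sum\mathbb EY_i^2\|\le v$ and $\operatorname{tr}\sum\mathbb EY_i^2\le vk$. Then

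$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum Y_i\big)>\sqrt{2vu}+bu/3\Big)\le\frac{ku}{e^u-u-1}.$$

The bound is dimension-free, so it extends to our operators by finite-rank approximation.

Let $t=C\log n$, $\psi_i=(t+n\mathbf C)^{-1/2}\phi(x_i)$ and $Y_i=\mathbb E[\psi_i\otimes\psi_i]-\psi_i\otimes\psi_i$. We may take $b=v=1/t$, $k=n$ and $u=t/100$. With the required probability,

$$\sum_{i\in S}\phi(x_i)\otimes\phi(x_i)\succeq\tfrac n2\mathbf C-\tfrac14(t+n\mathbf C).$$

Since $G_S$ increases with the ridge and $\gamma'\le t$, this gives $G_S\preceq4t(t+n\mathbf C)^{-1}$. Thus $\|T_S\|\le4t/n$. ∎

## C Eigenvalues - Proofs of Results in Sec. 3

### C.1 Proof of Thm. 1

**(a)** By duality, it suffices to show that $\langle f,Tf\rangle\le CD^{-\ell-1}$ whenever $\|f\|=1$ and $P_\ell^+f=0$.

Let $r'=|x'|^2-1$. The kernel is a bounded function of $(r,u,r')$ that is smooth near the origin. It therefore differs everywhere from its Taylor polynomial of order $2\ell+1$ by at most $C(|r|+|u|+|r'|)^{2\ell+2}$. By Lemma 1, this remainder has Hilbert–Schmidt norm $O(D^{-\ell-1})$.

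A Taylor monomial $r^ju^qr'^{j'}$ contributes

$$\big\langle\mathbb E[f\,r^jx^{\otimes q}],\ \mathbb E[f\,r^{j'}x^{\otimes q}]\big\rangle .$$

For plain kernels only $j=j'=0$ occurs. Let $g=\langle A,x^{\otimes q}\rangle$ with $|A|=1$, and take $p$ from Lemma 2(ii) with $m=\max(\ell+1-j,0)$. Then $r^jp$ lies in the range of $P_\ell^+$, so

$$|\mathbb E[fr^jg]|=|\mathbb E[fr^j(g-p)]|\le\|r^j\|_4\|g-p\|_4\le CD^{-(j+m)/2}\le CD^{-(\ell+1)/2}.$$

Both tensors in the inner product thus have norm $O(D^{-(\ell+1)/2})$, which proves (a).

**(b)** Expand $K=\sum_qK_q$, where $K_q$ is $\langle x,x'\rangle^q$ times a positive semidefinite kernel of $(|x|,|x'|)$. For radial kernels this comes from expanding $e^{2t\langle x,x'\rangle}$. Let $K_{>J}=\sum_{q>J}K_q$, with operator $T_{>J}$. By Cauchy–Schwarz,

$$|K_{>J}(x,x')|\le|\cos\angle(x,x')|^J .$$

Also $K_{>J}(x,x)$ is nondecreasing in $|x|$, so it is at least some $c_J>0$ when $|x|^2\ge1/2$. Since $T\succeq T_{>J}$,

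$$\sum_{i>2n}\lambda_i\ge\mathbb EK_{>J}(x,x)-2n\|T_{>J}\|_{HS}. \tag{8}$$

Take $J=\lceil2k\rceil+2$. By Lemma 1, $\|T_{>J}\|_{HS}^2\le CD^{-J}$, which proves the first claim.

The off-diagonal part of the kernel matrix of $K_{>J}$ has expected squared Frobenius norm at most $Cn^2D^{-J}\le CD^{-2}$. Its diagonal is at least $c_J$, except with probability $Cne^{-c\sqrt D}$. Markov's inequality gives the second claim.

**(c)** These kernels satisfy $\mathbb EK_{>J}(x,x)\ge cJ^{-1/2}$ for all $J\geq1$ (Appendix F). By (7), the cosine exceeds $1/2$ in absolute value with probability at most $Ce^{-c\sqrt D}$. Hence $\|T_{>J}\|_{HS}\le2^{-J}+Ce^{-c\sqrt D}$. Now use (8) with $J=\lceil C\log n\rceil$. ∎

### C.2 Proof of Thm. 2

Under Assumption 1, we may take $D=1/(C_P\|\Sigma\|)=\|\Sigma\|^{-1+o(1)}$. Write $\|\cdot\|_{\rm tr}$ for the trace norm.

**Cumulants.** Let $\Lambda(t)=\log\mathbb Ee^{\langle t,z\rangle}$, which is finite near zero by (7). Let $Z_m=\nabla^m\Lambda(0)$ be the $m$th cumulant tensor of $z$. For a symmetric tensor $A$ of order $m-1$, define the Appell polynomial

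$$g_A(z)=\big\langle A,\ \nabla_t^{m-1}e^{\langle t,z\rangle-\Lambda(t)}\big|_{t=0}\big\rangle .$$

Differentiate in $t$ the identities

$$\mathbb E\,\nabla_z^je^{\langle t,z\rangle-\Lambda(t)}=t^{\otimes j},\qquad\mathbb E\big[z\,e^{\langle t,z\rangle-\Lambda(t)}\big]=\nabla\Lambda(t).$$

This shows that $\mathbb E\nabla^jg_A=0$ for $j<m-1$, and that $\mathbb E[\langle w,z\rangle g_A]=\langle Z_m,w\otimes A\rangle$. Also $\nabla^{m-1}g_A=(m-1)!\,A$. Lemma 2(i) and Cauchy–Schwarz now give

$$|Z_m(w,\cdot,\dots,\cdot)|\le C\,C_P^{(m-1)/2}\qquad\text{for all }|w|=1. \tag{9}$$

View the cumulant of $x$ of order $m=a+b$ as a matrix with $a$ row indices and $b$ column indices. It equals $(\Sigma^{1/2})^{\otimes a}Z_m(\Sigma^{1/2})^{\otimes b}$, and the last factor has Frobenius norm 1. If $a\ge2$, apply (9) to the eigenvectors of $\Sigma$ and use $\sum v_i=1$. The trace norm of the cumulant is then at most

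$$\big|(\Sigma^{1/2})^{\otimes a}Z_m\big|\le C\,\|\Sigma\|^{(a-1)/2}C_P^{(m-1)/2}=o(1).$$

The same holds if $b\ge2$. The only other nonzero case is $a=b=1$, where the matrix is $\Sigma$ and has trace norm 1.

**Moments.** By the moment–cumulant formula, $\mathbb E[x^{\otimes q}(x^{\otimes q'})^\top]$ is a sum of tensor products of such matrices, one for each partition of the $q+q'$ indices. The trace norm is multiplicative under tensor products. So only perfect matchings of row indices with column indices survive, and for fixed $q,q'$,

$$\big\|\mathbb E[x^{\otimes q}(x^{\otimes q'})^\top]-1_{q=q'}\,q!\,\Sigma^{\otimes q}P_{\rm sym}\big\|_{\rm tr}\to0. \tag{10}$$

Here $P_{\rm sym}$ projects onto symmetric tensors. The eigenvalues of $q!\,\Sigma^{\otimes q}$ on symmetric tensors are $q!\prod_{i\in I}v_i$, indexed by multisets $I$ of size $q$. Those with a repeated index sum to at most $q!\|\Sigma\|$ and may be discarded.

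**The kernel.** On unit vectors, $\phi(x)$ and $\bigoplus_q\sqrt{a_q}\,x^{\otimes q}$ have the same inner products. After enlarging the feature space, we may identify them. Comparing $x$ with $x/|x|$, by Lemma 1 and the Hölder continuity of $\phi$, gives for each fixed $J$

$$\mathbb E\Big\|\phi(x)-\bigoplus_{q\le J}\sqrt{a_q}\,x^{\otimes q}\Big\|^2\le\sum_{q>J}a_q+o(1). \tag{11}$$

Let $\bar{\mathbf C}$ be $\bigoplus_qa_q\,q!\,\Sigma^{\otimes q}P_{\rm sym}$ with the repeated indices discarded. Its nonzero eigenvalues are those in (3), and its $q$th block has trace at most $a_q$. Combining (10) with (11), and then letting $J\to\infty$, yields

$$\|\mathbf C-\bar{\mathbf C}\|_{\rm tr}\to0. \tag{12}$$

By Lidskii's inequality, the $\ell_1$ distance between the ordered eigenvalues is at most this trace norm. ∎

## D The Risk - Proofs of Results in Sec. 4

### D.1 The Fixed Point

**Lemma 4.** *Let $\tau>0$ and $F(s)=\gamma+\sum_is\lambda_i/(s+n\lambda_i)$. Then $F$ has a unique positive fixed point $\kappa$. Moreover, for all $s>0$,*

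$$\gamma+\tfrac12\sum_{i>2n}\lambda_i\le\kappa\le\gamma+1,\qquad\mathcal E\le\frac8\tau,\qquad|s-\kappa|\le\mathcal E\max(1,\kappa/s)\,|s-F(s)| .$$

*Proof.* The ratio $F(s)/s$ decreases strictly from a limit above 1 to 0, so $\kappa$ exists and is unique. Put $w_i=n\lambda_i/(\kappa+n\lambda_i)$. Then $\sum w_i\le n$, so $w_i\le1/2$ for $i>2n$. The first two claims follow from

$$\kappa=\gamma+\sum_i\lambda_i(1-w_i),\qquad\kappa(1-\Gamma)=\gamma+\sum_i\lambda_i(1-w_i)^2 .$$

For the last claim, note that $F'(\kappa)=\Gamma$. If $s\ge\kappa$, concavity of $F$ gives $s-F(s)\ge(s-\kappa)/\mathcal E$. If $s\le\kappa$, convexity of $F(s)/s$ gives $F(s)/s-1\ge(\kappa-s)/(\mathcal E\kappa)$. ∎

### D.2 Proof of Thm. 3

**Reductions.** If $\gamma>1$, divide $K$ and $\gamma$ by $\gamma$. This preserves $\hat f$, $M$, $\mathcal E$ and $\tau$, and $\omega$ remains a concentration width. So assume $\gamma\le1$, which gives $\tau/2\le\kappa\le2$.

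By linearity, we may treat signal and noise separately. Since $V$ depends on the noise only through its variance, two cases suffice:

- $\|f^*\|=1$ and $\sigma_\epsilon=0$;
- $f^*=0$, and the $\epsilon_i$ are uniform signs.

Until Step 5, we train with ridge $\gamma'=\gamma+n^{-30}$ on the truncated target $f_0=f^*1_{\{|f^*|\le n^{30}\}}$. The quantities $\kappa,M,\Gamma$ keep their original definitions. Every random quantity below is then bounded by a fixed power of $n$ that does not depend on $A_0$.

We write *w.o.p.* for "with probability at least $1-n^{-A_0/2}$". We choose $A_0$ so large that the exceptional events contribute less than $n^{-30}$ to each expectation below. The notation $\tilde O$ hides fixed powers of $C\log n/\tau$. By taking the constant in $\eta$ large, we may assume that $n$ is large and that every $\tilde O(\omega)$ term is small.

A quadratic form $\langle\phi,A\phi\rangle$ with $\|A\|\le1$ is 2-Lipschitz in $\phi$, and a function $g\in\mathcal H$ is $\|g\|_{\mathcal H}$-Lipschitz. So for $x$ independent of $A$ and $g$, w.o.p.

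$$|\langle\phi(x),A\phi(x)\rangle-\operatorname{tr}(A\mathbf C)|\le2\omega,\qquad|g(x)|\le\|g\|+\omega\|g\|_{\mathcal H}. \tag{13}$$

**Step 1: The denominators are nearly constant.** We claim that for $|S|\in\{n-1,n-2\}$ and an independent $x$, w.o.p.

$$s_S(x)=\kappa+\tilde O(\omega). \tag{14}$$

By (4) and (6),
$$0\le\operatorname{tr}T_{S\setminus i}-\operatorname{tr}T_S\le\|T_{S\setminus i}\|.$$
The $i$th increment of the Doob martingale of $\operatorname{tr}T_S$ is therefore bounded by the predictable quantity $\mathbb E[\|T_{S\setminus i}\|\mid x_j,\,j<i]$. By Lemma 3 and Markov's inequality, w.o.p. all these bounds are at most $C\log n/n$. Stop the martingale when one is not, and apply Azuma's inequality. W.o.p., $\operatorname{tr}T_S$ is within $\tilde O(n^{-1/2})$ of its mean. The means for consecutive sizes of $S$ differ by $\tilde O(1/n)$.

Put $\bar s=\gamma'+\mathbb E\operatorname{tr}T_{-1}$. By (13), w.o.p. $s_S(x)=\bar s+\tilde O(\omega)$. Since $T-T_S$ has rank at most $n$, we have $\operatorname{tr}T_S\ge\sum_{i>n}\lambda_i$. Thus $\tau\le\bar s\le3$, and the function $\delta=1/s_{-1}-1/\bar s$ satisfies $\mathbb E\|\delta\|=\tilde O(\omega)$.

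To identify $\bar s$, apply (5) to the labels $y_i=K(x,x_i)$. This gives

$$K(x,x')-K_{[n]}(x,x')=\sum_iK_{-i}(x,x_i)\,s_i^{-1}K(x_i,x').$$

Taking expectations, and viewing $\delta$ as a multiplication operator, we obtain

$$T-\mathbb ET_{[n]}=\frac n{\bar s}\,\mathbb E[T_{-1}]\,T+n\,\mathbb E[T_{-1}\delta]\,T .$$

With $\bar M=\bar s(\bar s+nT)^{-1}$, this rearranges to

$$\mathbb ET_{-1}=T\bar M+\mathbb E[T_{-1}-T_{[n]}]\,\bar M-\bar s\,\mathbb E[T_{-1}\delta]\,(I-\bar M).$$

Now take traces. The second term contributes $\tilde O(1/n)$. For the third, $K_{-1}(x,x)\le1$ gives
$$\|T_{-1}\delta\|_{\rm tr}\le\|T_{-1}^{1/2}\|_{HS}\|T_{-1}^{1/2}\delta\|_{HS}\le\|\delta\|.$$
Hence $\bar s=F(\bar s)+\tilde O(\omega)$, and Lemma 4 proves (14).

**Step 2: One sample has little effect.** Let $e_S=f_0-\hat f_S$ and $R_m=\mathbb E\|e_{[m]}\|^2$. Write $e=e_{[n]}$, $R=R_n$ and $\bar R=R+n^{-20}$. For $m\in\{n,n-1\}$ and $S=[m-1]$, (4) gives

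$$\mathbb E\|e_{[m]}-e_S\|^2=\mathbb E\Big[\big(e_S(x_m)^2+\sigma_\epsilon^2\big)\frac{\|K_S(x_m,\cdot)\|^2}{s_S(x_m)^2}\Big].$$

The fraction is $\tilde O(1/n)$ w.o.p., by (6), Lemma 3 and (14). Moreover, $K_S(x_m,\cdot)/s_S(x_m)$ is the coefficient of $y_m$ in $\hat f_{[m]}$. By symmetry, the $\sigma_\epsilon^2$ term is therefore $1/m$ times the expected variance of $\hat f_{[m]}$, and so is at most $R_m/m$.

The display is thus at most $\tilde O(1/n)(R_{m-1}+R_m)+n^{-30}$. The triangle inequality now gives

$$R_{m-1}=R+\tilde O(\omega\bar R),\qquad\mathbb E\|e_{[m]}-e_{[m-1]}\|^2=\tilde O(\bar R/n). \tag{15}$$

**Step 3: An equation for the risk.** Let $\mathbb E_i$ integrate over $(x_i,y_i)$, and let $\mathbb Q_i=I-\mathbb E_i$. Put

$$k_x=MK(x,\cdot),\qquad\xi_i=\alpha_ik_{x_i},\qquad Z=\sum_i\mathbb Q_i\xi_i .$$

For any $g\in L^2(\mu)$,

$$\mathbb E_x[g(x)k_x]=MTg=\tfrac\kappa n(I-M)g,\qquad\text{so}\qquad\|\mathbb E_x[g(x)k_x]\|\le\tfrac2n\|g\|. \tag{16}$$

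In particular, $\mathbb E_i\xi_i=\frac1n(I-M)(\kappa e_{-i}/s_{-i})$. By (5), $Me=Mf_0-\sum_i\xi_i$. Adding $(I-M)e$ to both sides gives the exact identity

$$e=Mf_0-Z-U,\qquad U=\frac1n\sum_i(I-M)\Big(\frac\kappa{s_{-i}}e_{-i}-e\Big). \tag{17}$$

By (14) and (15), $\mathbb E\|U\|^2=\tilde O(\omega^2\bar R)$. Since $\mathbb EZ=0$,

$$R=\|Mf_0\|^2+\mathbb E\|Z\|^2+\tilde O(\omega\bar R). \tag{18}$$

To compute $\mathbb E\|Z\|^2$, define

$$\chi(x,x')=n\langle k_x,k_{x'}\rangle=\langle\phi(x),A\phi(x')\rangle,\qquad A=n\kappa^2\mathbf C(\kappa+n\mathbf C)^{-2}.$$

Here $\|A\|\le1$, $\|\mathbf C^{1/2}A\|\le3n^{-1/2}$ and $\operatorname{tr}(A\mathbf C)=\kappa^2\Gamma$. So $\|k_x\|\le n^{-1/2}$ for all $x$. By (13), w.o.p.

$$\chi(x_1,x_1)=\kappa^2\Gamma+O(\omega),\qquad\chi(x_1,x_2)=O(\omega). \tag{19}$$

*Diagonal terms.* We have

$$n\,\mathbb E\|\xi_1\|^2=\mathbb E\Big[\big(e_{-1}(x_1)^2+\sigma_\epsilon^2\big)\frac{\chi(x_1,x_1)}{s_1^2}\Big]=\Gamma(R+\sigma_\epsilon^2)+\tilde O(\omega)(\bar R+\sigma_\epsilon^2\Gamma).$$

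For the first summand we used (14), (15) and (19). For the second we used (14) and $\mathbb E\chi(x,x)=\kappa^2\Gamma$. Centering changes the result by $n\,\mathbb E\|\mathbb E_1\xi_1\|^2$, which is $\tilde O(\bar R/n)$ by (16).

*Cross terms.* Let $S=[n]\setminus\{1,2\}$, $\zeta=K_S(x_1,x_2)$ and $\rho_i'=y_i-\hat f_S(x_i)$. Eliminating the other coefficients from $(\mathbf K+\gamma')\alpha=y$ gives

$$s_S(x_1)\,\alpha_1+\zeta\alpha_2=\rho_1',\qquad\zeta\alpha_1+s_S(x_2)\,\alpha_2=\rho_2' .$$

By (6), Lemma 3 and (13), w.o.p. $\zeta=\tilde O(\omega)$. Together with (14), this gives $|\alpha_1|+|\alpha_2|=\tilde O(|\rho_1'|+|\rho_2'|)$ w.o.p.

Set $b_1=\zeta\alpha_2/s_S(x_1)$, $b_2=\zeta\alpha_1/s_S(x_2)$ and $u_i=b_ik_{x_i}$. Integrating over $x_2$ and using (4),

$$\mathbb E[\rho_1'^2\zeta^2]=\mathbb E\big[\rho_1'^2\|K_S(x_1,\cdot)\|^2\big]\le9\,\mathbb E\|e_{S\cup1}-e_S\|^2 .$$

The same holds with the indices exchanged. By (15), $\mathbb Eb_1^2=\mathbb Eb_2^2=\tilde O(\bar R/n)$.

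Now $\xi_1+u_1$ does not depend on the second sample, and $\xi_2+u_2$ does not depend on the first. The $\mathbb Q_i$ are commuting orthogonal projections, so

$$\begin{aligned}\mathbb E\langle\mathbb Q_1\xi_1,\mathbb Q_2\xi_2\rangle&=\mathbb E\langle\mathbb Q_1\mathbb Q_2u_1,u_2\rangle\\&=\mathbb E\langle u_1,u_2\rangle-\mathbb E\langle\mathbb E_1u_1,u_2\rangle-\mathbb E\langle\mathbb Q_1u_1,\mathbb E_2u_2\rangle .\end{aligned}$$

The first term equals $\frac1n\mathbb E[b_1b_2\chi(x_1,x_2)]$, which is $\tilde O(\omega\bar R/n^2)$ by (19). By (16), $\mathbb E\|\mathbb E_iu_i\|^2\le4n^{-2}\mathbb Eb_i^2$, while $\mathbb E\|u_i\|^2\le n^{-1}\mathbb Eb_i^2$. So the other two terms are $\tilde O(\bar R/n^{5/2})$.

Summing the $n$ diagonal terms and the $n(n-1)$ cross terms,

$$\mathbb E\|Z\|^2=\Gamma(R+\sigma_\epsilon^2)+\tilde O(\omega)(\bar R+\sigma_\epsilon^2\Gamma). \tag{20}$$

Insert this into (18) and solve for $R$, using $\mathcal E\le8/\tau$:

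$$R=(1+\tilde O(\omega))\,\mathcal E\big(\|Mf_0\|^2+\sigma_\epsilon^2\Gamma\big)+O(n^{-20}). \tag{21}$$

By (17), $\hat f_{[n]}-(I-M)f_0=Z+U$. Since $\mathcal E\Gamma=\mathcal E-1$, equations (20) and (21) also give

$$\mathbb E\|\hat f_{[n]}-(I-M)f_0\|^2\le\big(\mathcal E-1+\tilde O(\omega)\big)\big(\|Mf_0\|^2+\sigma_\epsilon^2\big)+O(n^{-20}). \tag{22}$$

**Step 4: Concentration of the risk.** In this step, scale the labels down if necessary so that $\mathbb Ey_1^4\le1$. Let

$$\mathcal L=\|e\|^2,\qquad\mathcal N=\tfrac1n\,y^\top(\mathbf K+\gamma')^{-1}y .$$

Define $\mathcal L_{-1}$ and $\mathcal N_{-1}$ by removing the first sample, keeping the factor $1/n$. Then $\|\hat f_{-1}\|_{\mathcal H}^2\le n\mathcal N_{-1}$. By Steps 1–3, both $\mathbb E\mathcal L$ and $\mathbb E\mathcal N=\mathbb E[\alpha_1y_1]$ are $\tilde O(1)$. Block inversion gives

$$\mathcal N-\mathcal N_{-1}=\frac{\rho_1^2}{ns_1},\qquad\mathcal L-\mathcal L_{-1}=-2\alpha_1(T_{-1}e_{-1})(x_1)+\alpha_1^2\|K_{-1}(x_1,\cdot)\|^2 .$$

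By (6), Lemma 3 and (13), w.o.p.

$$(T_{-1}e_{-1})(x_1)^2=\tilde O(\omega^2\mathcal L_{-1}/n),\qquad\hat f_{-1}(x_1)^2\le2\|\hat f_{-1}\|^2+2\omega^2n\mathcal N_{-1}.$$

Put $\Psi=\mathbb E[\mathcal L_{-1}^2+\mathcal N_{-1}^2]$. Multiply the second bound by $\hat f_{-1}(x_1)^2$ and integrate. Since $\|\hat f_{-1}\|^2\le2+2\mathcal L_{-1}$ and $\omega^2n\ge1$, we get $\mathbb E\rho_1^4=O(\omega^2n)(1+\Psi)$. Also $\mathbb E[\rho_1^2\mathcal L_{-1}]\le2(1+\Psi)$. Therefore

$$\Delta:=n\,\mathbb E\big[(\mathcal L-\mathcal L_{-1})^2+(\mathcal N-\mathcal N_{-1})^2\big]=\tilde O(\omega^2)(1+\Psi).$$

The Efron–Stein inequality gives $\operatorname{Var}\mathcal L+\operatorname{Var}\mathcal N\le\Delta$. Hence
$$\Psi\le2(\mathbb E\mathcal L)^2+2(\mathbb E\mathcal N)^2+4\Delta.$$
Since $\Psi$ is finite, this forces $\Psi=\tilde O(1)$. Undoing the scaling,

$$\operatorname{Var}\mathcal L=\tilde O(\omega^2)\big(\|f^*\|_4^2+\sigma_\epsilon^2\big)^2 . \tag{23}$$

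By Jensen's inequality, the same bound holds for the variance of $\mathbb E_\epsilon\mathcal L$.

**Step 5: Removing the extra ridge and the truncation.** Let $f_1=f^*-f_0$. Then $\mu(f_1\ne0)\le n^{-60}$ and $\|f_1\|_1\le n^{-30}$. Let $\Omega_1$ be the event that $s_i\ge\tau/4$ for all $i$, which holds w.o.p. Let $\Omega$ be the part of $\Omega_1$ on which $f_1(x_i)=0$ for all $i$. We use this event for both the signal and the noise.

On $\Omega_1$, (5) gives $\|(\mathbf K+\gamma')^{-1}\|\le\sum_i1/s_i\le n^2/2$. So $(\mathbf K+\gamma)^{-1}$ exists, has norm at most $n^2$, and differs from $(\mathbf K+\gamma')^{-1}$ by at most $n^{-26}$. The predictors for the two ridges are then uniformly bounded by $n^{5/2}|y|$ and differ by at most $n^{-51/2}|y|$.

The truncated labels satisfy $\mathbb E|y|^2\le n$ and $\mathbb E[|y|^21_{\{f_1(x_i)\ne0\}}]\le n^{-59}$. Consequently, restricting to $\Omega$ and restoring the ridge $\gamma$ changes the squared norms in (21) and (22) by $O(n^{-20})$ in $L^1(\mathbb P)$.

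On $\Omega$, the truncated labels are the true ones, and

$$\|f^*-\hat f\|^2=\|f_0-\hat f\|^2+\|f_1\|^2-2\langle f_1,\hat f\rangle,\qquad\mathbb E_\Omega|\langle f_1,\hat f\rangle|\le n^{-27}.$$

Also $\|(I-M)f_1\|\le\frac n\kappa\|Tf_1\|\le n^{-28}$. Since $f_0\perp f_1$, it follows that
$$\|Mf^*\|^2=\|Mf_0\|^2+\|f_1\|^2+O(n^{-28}).$$
Under the assumption in (c), moreover, $\|f_1\|^2\le n^{-56}$.

Finally, in the signal case $\|Mf^*\|^2\ge\kappa^2/(\kappa+n)^2\ge n^{-4}$, so the additive errors are absorbed into the relative ones. Part (a) now follows from (22), and parts (b) and (c) from (21) and (23). ∎

## E Applications - Proofs of Results in Sec. 5

### E.1 The Staircase (Thm. 4)

**(a)** When $\mathbf K\succeq cI$, every $g$ in the span satisfies $\|g\|_{\mathcal H}^2\le C\sum_ig(x_i)^2$. Apply Thm. 1(a) and (b).

**(b)** By Thm. 1(b) and Lemma 4, $\kappa\asymp1$ and $\mathcal E=O(1)$. Let $N=O(d^\ell)$ be the rank of $P_\ell^+$. Thm. 1(a) and the min-max principle give $\lambda_{N+1}\le CD^{-\ell-1}$. Therefore

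$$\Gamma\le\frac Nn+\frac n{\kappa^2}\lambda_{N+1}\sum_i\lambda_i\le C\Big(\frac{d^\ell}n+\frac n{D^{\ell+1}}\Big).$$

Both claims follow from Thm. 3, Corollary 1 and Markov's inequality.

**(c)** Write $f^*=p+f_\perp$ with $p=P_\ell f^*$. By assumption $P_\ell^+f_\perp=0$. Since $(I-M)^2\preceq nT/\kappa$, Thm. 1(a) gives

$$\|(I-M)f_\perp\|^2\le CnD^{-\ell-1}\|f^*\|^2 .$$

By (b), it remains to show that $\|Mp\|=o(1)\|p\|$. We have

$$\|Mp\|^2\le\langle p,Mp\rangle=\min_{g\in\mathcal H}\Big\{\|p-g\|^2+\frac\kappa n\|g\|_{\mathcal H}^2\Big\}. \tag{24}$$

For a dot-product kernel, take $g(x)=p(\max(1,R_0)\,\pi x)$. For a radial kernel, fix a compact interval $E\subset(0,\infty)$ with $\nu(E)>0$ and take

$$g(x)=p(x)\,\nu(E)^{-1}\int_Ee^{-t(|x|^2-1)}\,\nu(dt).$$

In both cases $\|g\|_{\mathcal H}\le C|p|_{\rm coef}$. This can be read off the feature maps $\sqrt{h_q}(\pi x)^{\otimes q}$ and $\sqrt{(2t)^q/q!}\,e^{-t|x|^2}x^{\otimes q}$.

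In the cases allowed in (c), $|g(x)-p(x)|\le CD^{-1/4}|p(x)|$ a.e. on $\{|r|\le D^{-1/4}\}$. Everywhere, both functions are bounded by $C|p|_{\rm coef}(1+|x|)^\ell$. By (7),

$$\|g-p\|\le CD^{-1/4}\|p\|+Ce^{-cD^{1/4}}|p|_{\rm coef}.$$

Since $|p|_{\rm coef}^2=O(d^\ell)\|p\|^2$ and $d^\ell\ll n\ll D^{\ell+1}$, the right side of (24) is $o(1)\|p\|^2$. ∎

**Lemma 5.** *Let $x=x'+Bz/\sqrt d$ have Poincaré dimension $D$, with $d^\ell\le D^{\ell+1}$ and $\|B^{-1}\|=O(1)$. Suppose that $z$ is independent of $x'$, and has i.i.d. coordinates from a fixed law with infinite support and finite moments. Then $x$ is non-degenerate.*

*Proof.* Let $p$ have degree $m\le\ell$ and symmetric leading tensor $A$. Condition on $x'$ and expand $p$ in products of the monic orthogonal polynomials of the coordinates of $z$. The coefficients of total degree $m$ are those of $\langle A,(Bz/\sqrt d)^{\otimes m}\rangle$. Orthogonality gives $|A|^2=O(d^m)\|p\|^2$.

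By Lemma 2(ii), some polynomial $\tilde p$ with the same leading tensor satisfies $|\tilde p|_{\rm coef}\le C|A|$ and
$$\|\tilde p\|^2=O((d/D)^m)\|p\|^2=O(d)\|p\|^2.$$
The last step uses $(d/D)^\ell\le D\le d$. Since $p-\tilde p$ has degree at most $m-1$, induction gives $|p|_{\rm coef}^2=O(d^m)\|p\|^2$. ∎

### E.2 Sub-Gaussian Inputs (Proposition 1)

Let $d=2\ell m$. Take independent uniform $z_j\in\{\pm1\}^m$ and $\varepsilon_j\in\{\pm1\}$, and put

$$x=d^{-1/2}(z_1,\varepsilon_1z_1,\dots,z_\ell,\varepsilon_\ell z_\ell),\qquad f^*=\varepsilon_1\cdots\varepsilon_\ell .$$

Then $\sqrt d\,x$ is isotropic, and conditioning on the $\varepsilon_j$ shows that it is sub-Gaussian. A monomial correlated with $f^*$ must use both blocks of every pair, so $P_{2\ell-1}f^*=0$.

Each $\varepsilon_j$ is $2\ell$ times the inner product of the two blocks of $x$ in pair $j$. Hence $\|f^*\|_{\mathcal H}^2\le Cd^\ell$. By Lemma 3, with high probability

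$$B=\|\Phi G_{[n]}f^*\|^2\le\|T_{[n]}\|\,\|f^*\|_{\mathcal H}^2\le Cd^\ell\log n/n\to0 .$$

The bound is uniform in the ridge, so it also holds for the min-norm interpolator. ∎

### E.3 Universality (Thm. 5)

By Thm. 1(b) and Corollary 1, $\sum_{i>2n}\lambda_i\ge c$ and $\eta\to0$. By Thm. 2, the tail of the $\bar\lambda_i$ is also bounded below. So Lemma 4 applies to both spectra.

Each summand of $F(s)$ is 1-Lipschitz in $\lambda_i$. Thm. 2 therefore gives $F(\bar\kappa)=\bar\kappa+o(1)$, and Lemma 4 gives $\kappa-\bar\kappa\to0$. Each summand of $\kappa\Gamma$ is also 1-Lipschitz in $\lambda_i$, and changes by a factor $1+o(1)$ when $\kappa$ is replaced by $\bar\kappa$. Thus $\Gamma-\bar\Gamma\to0$ and $\mathcal E-\bar{\mathcal E}\to0$. The claim for $V$ follows from Thm. 3(b).

For the bias, use the enlarged feature space of Appendix C.2, with $\Phi\theta=\langle\theta,\phi(\cdot)\rangle$. Let $\Pi_q$ project onto its $q$th block, and let $\Phi_q$ map a tensor $A$ to the function $\langle A,x^{\otimes q}\rangle$. By (11), with the truncation degree tending to infinity,
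$$\|\sqrt{a_q}\,\Phi_q-\Phi\Pi_q\|_{HS}\to0.$$

The function $\psi(t)=\kappa t/(\kappa+nt^2)$ is 1-Lipschitz, and
$$\|M\Phi\Pi_q\|_{HS}=\|\psi(\mathbf C^{1/2})\Pi_q\|_{HS}.$$
A 1-Lipschitz function of self-adjoint operators is 1-Lipschitz in the Hilbert–Schmidt norm. The Powers–Størmer inequality gives $\|\mathbf C^{1/2}-\bar{\mathbf C}^{1/2}\|_{HS}^2\le\|\mathbf C-\bar{\mathbf C}\|_{\rm tr}$. By (12), we may therefore replace $\mathbf C$ by $\bar{\mathbf C}$:

$$\mathbb E_W\|Mf^*\|^2=\sum_qc_q^2\|M\Phi_q\|_{HS}^2=\sum_qc_q^2\sum_{|I|=q}\frac{\bar\lambda_I}{a_q}\Big(\frac{\bar\kappa}{\bar\kappa+n\bar\lambda_I}\Big)^2+o(1).$$

By (10), $\|\Phi_q\|\to0$ and $\|\Phi_q\|_{HS}\to1$ for each $q\ge1$. Hence the Gaussian quadratic forms $\|Mf^*\|^2$ and $\|f^*\|^2$ have vanishing variance, and the latter tends to $\sum c_q^2$. Also $\mathbb E_W\|f^*\|_4^4=O(1)$. So the condition in Thm. 3(c) holds with probability tending to one. Applying that theorem conditionally on $W$ completes the proof. ∎

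## F Examples of Standard Kernels

**Radial kernels.** The Gaussian kernel corresponds to a point mass $\nu$. The Laplace kernel $e^{-|x-x'|}$ corresponds to $\nu(dt)\propto t^{-3/2}e^{-1/(4t)}dt$, so any $\alpha<1/2$ works. For this kernel, when $|x|^2\ge1/2$,

$$K_{>J}(x,x)=\int\mathbb P\big(\mathrm{Poisson}(2t|x|^2)>J\big)\,\nu(dt)\ge cJ^{-1/2}.$$

**The NTK.** Let $k_0(t)=\frac12+\frac1\pi\arcsin t$ and $k_1(t)=\frac1\pi+\int_0^tk_0$. On unit vectors with inner product $t$, the ReLU NTK with $L$ hidden layers is $\Theta_L(t)$, where

$$g_0(t)=\Theta_0(t)=t,\qquad g_L=k_1(g_{L-1}),\qquad\Theta_L=\Theta_{L-1}\,k_0(g_{L-1})+g_L .$$

Take $R_0<1$, and let $h_q$ be the Taylor coefficients of $h=\Theta_L/(L+1)$, so that $h(1)=1$. All these series have nonnegative coefficients. The series $\Theta_1$ has positive coefficients in degree 1 and in every even degree, and $k_0(g_1)$ has positive constant and linear terms. Hence every $h_q$ is positive when $L\ge2$.

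The function $h$ is $\frac12$-Hölder, so
$$\sum_{q>J}h_q\le C\big(h(1)-h(1-1/J)\big)\le CJ^{-1/2}.$$
Thus the kernel is standard for any $\alpha<1/2$. Finally, the coefficients of $h$ dominate those of $c\,t\arcsin t$. Hence $\sum_{q>J}h_q\ge cJ^{-1/2}$, and since $|\pi x|=1$ with probability tending to one, $\mathbb EK_{>J}(x,x)\ge cJ^{-1/2}$.
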